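# Risk Functionals with Doubly Convex Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two risk models can be combined by mixing their distributions or by averaging their quantiles. We ask which information shared by the models survives both rules, and we call a set of distributions doubly convex if it is closed under both. On bounded distributions, we characterize all normalized, Wasserstein-$L^\infty$ continuous real functionals with doubly convex level sets. They are automatically monotone, and the weakly lower semi-continuous ones are exactly the Lambda-quantiles with a positive decreasing parameter. Our main result concerns distributions with smooth positive densities on a compact interval. On any doubly convex set of them, all constant expected losses and signed Choquet integrals arise from three kinds of agreement: shared quantiles, linear relations among the partial means between these quantiles, and affine similarities between the resulting pieces. In the same setting, a continuous $d$-dimensional functional of full rank has doubly convex level sets if and only if each level set is given by $k$ quantiles and $d-k$ independent linear equations in the mean and the corresponding Expected Shortfalls.

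**Keywords:** convex level sets, quantile averaging, Lambda-quantiles, Expected Shortfall, elicitability

## 1 Introduction

There are two standard ways to combine loss distributions $F$ and $G$ with a weight $\lambda\in[0,1]$. The *mixture* has distribution function $\lambda F+(1-\lambda)G$. The *quantile average* has quantile function $\lambda F^{-1}+(1-\lambda)G^{-1}$. Their merits are compared by Lichtendahl et al. (2013). If two models agree on a risk figure, one would like the combined model to report it too. For mixtures, this is the convex level sets (CxLS) property of Osband (1985), which is necessary for elicitability. For quantile averages, it holds for every signed Choquet integral.

Wang and Wei (2020) determined the signed Choquet integrals with CxLS, both alone and paired with a quantile. Their functionals are thus linear for one rule and have convex level sets for the other. This suggests a symmetric question, which to our knowledge has not been asked: with no linearity assumed, what survives both rules?

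**Definition 1.1.** A set of distributions is *doubly convex* if it contains all mixtures and all quantile averages of any two of its elements. A functional on a doubly convex set has *doubly convex level sets (DxLS)* if each of its level sets is doubly convex.

A risk figure with DxLS retains its agreed value however often, and in whichever order, the two rules are applied. In decision-theoretic terms, we impose the indifference version of betweenness (Dekel (1986)) on probability mixtures and on the outcome mixtures of Yaari (1987) simultaneously.

The CxLS property has been characterized for distortion risk measures by Kou and Peng (2016) and Wang and Ziegel (2015), and for convex risk measures by Delbaen et al. (2016). For joint elicitability with quantiles, see Fissler and Ziegel (2016) and Fissler et al. (2024). The Lambda-quantiles of Frittelli et al. (2014) have been axiomatized through locality by Bellini and Peri (2022), and through max- and min-stability by Chambers et al. (2025). Bellini and Liebrich (2026) study their CxLS property. A geometric analogue of our question, for mixtures and geometric averages of densities on a finite space, is treated by Ohara and Ishi (2018).

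We make three contributions. First, in Section 3, we characterize DxLS for normalized, Wasserstein-$L^\infty$ continuous real functionals on bounded distributions (Theorem 3.1). This gives an axiomatization of Lambda-quantiles in which monotonicity is a conclusion (Corollary 3.3).

Second, in Section 4, we find all linear invariants of an arbitrary doubly convex set of distributions with smooth positive densities on a compact interval (Theorem 4.2). No finiteness assumption is made. Besides quantiles and partial means, exactly one further kind of invariant appears, of which symmetry is the simplest case.

Third, in Section 5 and for the same distributions, we describe the level sets of all continuous $d$-dimensional functionals with DxLS and full rank (Theorem 5.2). For $d\ge2$, each level set must fix a quantile, so the conditioning on a quantile assumed by Wang and Wei (2020) is forced in this setting.

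Section 2 gives examples, Section 6 draws consequences for elicitability, and the Appendix contains the proofs.

### Notation

Distributions are identified with their distribution functions, and $\delta_x$ is the point mass at $x$. The sets $\mathcal M_\infty$ and $\mathcal M_{\rm f}$ consist of the distributions with bounded and with finite support. We write $F^{-1}$ for the left quantile function and put $w(F,G)=\sup_{t\in(0,1)}|F^{-1}(t)-G^{-1}(t)|$. The left and right $p$-quantiles are $\mathrm{VaR}_p$ and $\mathrm{VaR}_p^+$, the mean is $\mathbb E$, and $\mathrm{ES}_p(F)=(1-p)^{-1}\int_p^1F^{-1}(t)\,dt$. Let $\mathcal H$ be the set of functions $h$ of bounded variation on $[0,1]$ with $h(0)=0$. The signed Choquet integral is

$$I_h(F)=\int_{-\infty}^0\big(h(1-F(x))-h(1)\big)\,dx+\int_0^\infty h(1-F(x))\,dx.\tag{1}$$

The set $\mathcal S$ consists of the distributions on $[0,1]$ whose density is $C^\infty$ and strictly positive on the closed interval. It carries the topology of uniform convergence of distribution functions. It is doubly convex, and $F\mapsto F^{-1}$ is an involution of $\mathcal S$ that exchanges the two combination rules. Any other compact interval reduces to $[0,1]$ by rescaling. "Increasing" and "decreasing" are meant in the weak sense.

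## 2 Examples of risk functionals and their DxLS properties

**Example 2.1.** The following functionals have DxLS on $\mathcal M_\infty$; see Theorem 3.1.

(i) The mean, ess-inf, ess-sup and the mid-range.

(ii) The mixed quantiles $\mathrm{VaR}_p^a=a\mathrm{VaR}_p^++(1-a)\mathrm{VaR}_p$, where $p\in(0,1)$ and $a\in[0,1]$.

(iii) The Lambda-quantiles $\Lambda\mathrm{VaR}(F)=\sup\{x:F(x)<\Lambda(x)\}$, where $\Lambda:\mathbb R\to(0,1]$ is decreasing.

**Example 2.2.** The level sets of $\mathrm{ES}_p$, $p\in(0,1)$, are closed under quantile averages but not under mixtures. For the expectile $e_p$ with $p\neq1/2$, the opposite holds by Corollary 3.2.

Multi-dimensional examples come from an identity for areas. If $F\in\mathcal S$, $F(a)=p$ and $F(b)=q$, then

$$\int_a^bF(x)\,dx+\int_p^qF^{-1}(t)\,dt=bq-ap.\tag{2}$$

Both rules preserve the conditions $F(a)=p$ and $F(b)=q$. Given these conditions, the area $\int_a^bF$ is affine under both rules.

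**Example 2.3.** The following functionals have DxLS on $\mathcal S$. Each level set fixes one point of the graph of $F$ and imposes linear equations on the two adjacent areas.

(i) $(\mathrm{VaR}_p,\mathrm{ES}_p)$ for $p\in(0,1)$.

(ii) $F\mapsto\big(e_p(F),F(e_p(F))\big)$, where the expectile $e=e_p(F)$ solves $p\int_e^1(1-F)=(1-p)\int_0^eF$.

(iii) $F\mapsto\big(\mu,F(\mu),\int|x-\mu|\,dF(x)\big)$, where $\mu=\mathbb E[F]$.

**Example 2.4.** The set of symmetric distributions in $\mathcal S$ is doubly convex. It cannot be described by quantiles and areas alone. The set of distributions in $\mathcal S$ with a decreasing density is also doubly convex.

## 3 Main results in dimension one

### 3.1 Three chains of Choquet integrals

Each of the following families is totally ordered pointwise on $\mathcal M_\infty$:

$$\begin{aligned}\mathcal J_1&=\{\text{ess-inf},\ \mathbb E,\ \text{ess-sup}\},\\ \mathcal J_2&=\{\text{ess-inf},\ \text{ess-sup}\}\cup\{\mathrm{VaR}_p^a:p\in(0,1),\ a\in[0,1]\},\\ \mathcal J_3&=\{a\,\text{ess-sup}+(1-a)\,\text{ess-inf}:a\in[0,1]\}.\end{aligned}$$

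We use the following case of Theorem 3.2 of Wang and Wei (2020), which is due to Kou and Peng (2016) for increasing $h$.

> For $h\in\mathcal H$ with $h(1)=1$ and $\mathcal M\in\{\mathcal M_{\rm f},\mathcal M_\infty\}$, $I_h$ has CxLS on $\mathcal M$ if and only if $I_h\in\mathcal J_1\cup\mathcal J_2\cup\mathcal J_3$.

### 3.2 Characterization of functionals with DxLS

A functional $\rho$ is *normalized* if $\rho(\delta_x)=x$ for all $x\in\mathbb R$.

**Theorem 3.1.** *A normalized and $w$-continuous functional $\rho:\mathcal M_\infty\to\mathbb R$ has DxLS if and only if*

$$\rho(F)=\sup\{c\in\mathbb R:J_c(F)>c\},\qquad F\in\mathcal M_\infty,\tag{3}$$

*for a family $(J_c)_{c\in\mathbb R}$ that is decreasing in $c$ and contained in one of $\mathcal J_1,\mathcal J_2,\mathcal J_3$.*

Thus the Choquet integral may vary with the risk level, but only along one chain. For Lambda-quantiles, a representation of this kind was given by Han et al. (2021). The other chains give less familiar functionals. For instance, $\mathcal J_1$ yields the rule that truncates the mean to a fixed interval and then reports the nearest point of $[\text{ess-inf}(F),\text{ess-sup}(F)]$.

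Wang and Wei (2020) found that CxLS forces a signed Choquet integral to be monotone. This phenomenon does not depend on linearity.

**Corollary 3.2.** *A normalized and $w$-continuous functional on $\mathcal M_\infty$ with DxLS is increasing in the usual stochastic order and $1$-Lipschitz for $w$. If it is also cash-additive, it belongs to $\mathcal J_1\cup\mathcal J_2\cup\mathcal J_3$.*

**Corollary 3.3.** *A functional $\rho:\mathcal M_\infty\to\mathbb R$ is normalized, $w$-continuous, lower semi-continuous for weak convergence and has DxLS if and only if $\rho=\Lambda\mathrm{VaR}$ for a decreasing $\Lambda:\mathbb R\to(0,1]$.*

## 4 Main characterization result for doubly convex sets

### 4.1 Three kinds of agreement

**Definition 4.1.** Let $\mathcal C\subset\mathcal S$ be non-empty.

(i) A point $x\in[0,1]$ is a *pin* if $F(x)$ is the same for all $F\in\mathcal C$. The pins form a closed set containing $0$ and $1$. The components of its complement are the *lenses*.

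(ii) A *link* is an affine bijection $\theta$ from a lens $I$ onto a lens such that, for constants $\sigma_\theta\ne0$ and $\tau_\theta$,

$$F(\theta(x))=\sigma_\theta F(x)+\tau_\theta,\qquad x\in I,\ F\in\mathcal C.\tag{4}$$

(iii) An *area relation* is a family $(b_I)$ indexed by the lenses, with $\sum_I|b_I||I|<\infty$, such that $\sum_Ib_I\int_IF$ is the same for all $F\in\mathcal C$.

The *cell* $K(\mathcal C)$ is the set of $H\in\mathcal S$ that take the common value at every pin, satisfy (4) for every link, and give the common sum in every area relation.

A pin is a shared quantile. By (2), an area relation is a linear equation among partial means. A link says that, in every model, the conditional distribution on one lens is a fixed affine image of that on another. The number $|\sigma_\theta|$ is the ratio of the masses of $\theta(I)$ and $I$.

Inverses and compositions of links are links. The only link from a lens to itself is the identity, which we call trivial, since a reflection would make the midpoint a pin.

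Condition (4) is equivalent to $F^{-1}(\sigma_\theta t+\tau_\theta)=\theta(F^{-1}(t))$ on $F(I)$. Together with (2), this shows that $K(\mathcal C)$ is always doubly convex. Hence all three kinds of agreement survive repeated combination.

### 4.2 Characterizing the invariants

The next theorem says that no other linear information survives.

**Theorem 4.2.** *Let $\mathcal C\subset\mathcal S$ be doubly convex, $F\in\mathcal C$ and $H\in\mathcal S$. The following are equivalent.*

*(i) $H\in K(\mathcal C)$.*

*(ii) $\int u\,dH=\int u\,dF$ for every $u:[0,1]\to\mathbb R$ of bounded variation whose expectation is constant on $\mathcal C$.*

*(iii) $I_h(H)=I_h(F)$ for every $h\in\mathcal H$ such that $I_h$ is constant on $\mathcal C$.*

By the Hahn–Banach theorem, (ii) describes the closed affine hull of $\mathcal C$ in $\mathcal S$ formed with distribution functions, and (iii) describes the one formed with quantile functions. The two hulls therefore coincide.

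The idea of the proof is as follows. The quantile midpoint of two nearby models differs from their mixture midpoint by a second-order term. The antiderivatives of these terms generate a space that is stable under multiplication by likelihood ratios, so an argument of Stone–Weierstrass type applies; compare Nachbin (1949). The main work is to show that, on the lenses, likelihood ratios fail to separate points only at links.

**Corollary 4.3.** *Let $\mathcal C\subset\mathcal S$ be doubly convex and $F\in\mathcal C$.*

*(i) If $\mathcal C\neq\{F\}$, then $\mathcal C$ spans an infinite-dimensional space.*

*(ii) Suppose that all links are trivial. A function of bounded variation with constant expectation on $\mathcal C$ is a.e. affine on each lens $I$. If $h\in\mathcal H$ and $I_h$ is constant on $\mathcal C$, then $t\mapsto h(1-t)$ is a.e. affine on each $F(I)$.*

**Example 4.4.** Let $\mathcal C$ consist of all repeated combinations of two models $F,G\in\mathcal S$. If $F<G$ on $(0,1)$, then $K(\mathcal C)=\mathcal S$, so no non-trivial expected loss of bounded variation is preserved. If $F$ and $G$ are symmetric and meet in $(0,1)$ only at $1/2$, then $K(\mathcal C)$ is the set of all symmetric distributions in $\mathcal S$.

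## 5 DxLS in multi-dimension

Let $\mathcal E=\{\varphi\in C^\infty[0,1]:\varphi(0)=\varphi(1)=0\}$.

**Definition 5.1.** (i) A functional $\rho:\mathcal S\to\mathbb R^d$ has *full rank* if, for each $F\in\mathcal S$, there is a $d$-dimensional subspace $\mathcal E_F\subset\mathcal E$ such that $\rho(F+\varphi)\ne\rho(F)$ for all sufficiently small non-zero $\varphi\in\mathcal E_F$.

(ii) For integers $k,m\ge0$, a *$(k,m)$-cell* is a non-empty set of the form

$$\Big\{G\in\mathcal S:\ \mathrm{VaR}_{p_i}(G)=x_i\ \ (i\le k),\quad B\big(\mathbb E[G],\mathrm{ES}_{p_1}(G),\dots,\mathrm{ES}_{p_k}(G)\big)^\top=b\Big\},$$

where $0<p_1<\dots<p_k<1$, $B$ is an $m\times(k+1)$ matrix of rank $m$, and $b\in\mathbb R^m$.

Full rank holds, for example, if $\rho$ has an invertible Jacobian in some $d$ directions at each $F$.

**Theorem 5.2.** *Let $\rho:\mathcal S\to\mathbb R^d$ be continuous.*

*(i) If $\rho$ has DxLS, then every non-empty level set $\mathcal C$ has only trivial links, and $K(\mathcal C)$ is a $(k,m)$-cell with $k+m\le d$, where $k$ is the number of pins in $(0,1)$.*

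*(ii) The functional $\rho$ has DxLS and full rank if and only if every non-empty level set is a $(k,m)$-cell with $k+m=d$.*

All parameters of the cell may depend on the level, as in Example 2.3. The rank condition cannot be dropped in (ii), as $\max\{\mathbb E,1/2\}$ shows. Since $m\le k+1$, we obtain the following.

**Corollary 5.3.** *If $\rho:\mathcal S\to\mathbb R^d$ is continuous and has DxLS and full rank, then each non-empty level set fixes at least $(d-1)/2$ quantiles. For $d=2$, it is given either by two quantiles, or by one $\mathrm{VaR}_p$ and one non-zero linear combination of $\mathbb E$ and $\mathrm{ES}_p$.*

These two forms also appear in Theorem 5.3 of Wang and Wei (2020), which concerns discrete distributions. On $\mathcal S$, they arise without assuming either comonotonic additivity or a quantile component.

## 6 Elicitability and model combination

A functional is *elicitable* if its value at each $F$ is the unique minimizer of an expected score $\int S(\cdot,y)\,dF(y)$. A common minimizer under $F$ and $G$ is also a minimizer under their mixtures. Thus an elicitable functional whose level sets are closed under quantile averaging has DxLS.

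A failure of elicitability can often be repaired by reporting further quantities, as when the variance is reported with the mean (Frongillo and Kash (2021)). Example 2.3 shows that one further quantity repairs the failure of DxLS for ES and for expectiles. For several other common functionals, no finite continuous extension does so.

**Corollary 6.1.** *Let $\rho:\mathcal S\to\mathbb R^d$ be continuous with DxLS. None of the following is constant on any non-empty level set of $\rho$: the variance, the entropic risk measure $\gamma^{-1}\log\int e^{\gamma x}dF(x)$ with $\gamma\neq0$, the Gini deviation $\int_0^1F(1-F)$, and the Gini coefficient $\int_0^1F(1-F)/\mathbb E[F]$.*

## 7 Discussions

Among smooth positive densities on a compact interval, the linear information that survives both mixing and quantile averaging consists of quantiles, partial means and affine similarities. On the level sets of continuous finite-dimensional functionals with DxLS, the similarities disappear and only VaR, ES and the mean remain.

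Three questions are left open. First, Sections 4–6 do not cover atoms or unbounded supports. Second, Theorem 4.2 determines the closed affine hull of a doubly convex set, but not the inequalities it may satisfy, such as the shape constraint in Example 2.4. Third, we have not determined which functionals in Theorem 5.2 are elicitable.

## A Proofs of the main results

### A.1 Proofs in Section 3

On $\mathcal M_{\rm f}$, formula (1) is a finite sum and needs no regularity of $h$. The first half of the next proof follows Lemma A.2 of Wang and Wei (2020).

**Lemma A.1.** *Let $h:[0,1]\to\mathbb R$ be any function with $h(0)=0$ and $h(1)=1$. If $I_h$ has CxLS on $\mathcal M_{\rm f}$, then $h$ is increasing.*

*Proof.* If $I_h(F)=0$, then $I_h(rF+(1-r)\delta_0)=0$ for $r\in[0,1]$. When $h(t)\le0$, apply this to $F=(1-t)\delta_x+t\delta_{x+1}$ with $x=-h(t)$. We obtain

$$h(rt)=h(r)h(t)\quad\text{for all }r\in[0,1],\text{ whenever }h(t)\le0.\tag{5}$$

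Suppose that $h(t)<0$, and let $s=\sqrt t$. If $h(s)\le0$, then (5) gives $h(t)=h(s)^2\ge0$. Hence $h(s)>0$, so $h(st)<0$ and $h(t^2)=h(s)h(st)<0$. This contradicts $h(t^2)=h(t)^2$. Thus $h\ge0$. Reflecting distributions about zero replaces $h$ by $1-h(1-\cdot)$, so also $h\le1$.

We now show that $h(rt)\le h(t)$. This is clear if $h(t)=1$, and it follows from (5) if $h(t)=0$. Otherwise, for $s\in[0,t]$, take $F=(1-t)\delta_x+(t-s)\delta_1+s\delta_2$, where $x<0$ solves $x(1-h(t))+h(t)+h(s)=0$. Mixing with $\delta_0$ gives

$$h(rt)+h(rs)=\gamma\,(h(t)+h(s)),\qquad\text{where }\gamma=\frac{1-h(1-r+rt)}{1-h(t)}.$$

Taking $s=0$ and subtracting, we get $h(rs)=\gamma h(s)$ for all $s\le t$. Hence $\gamma^nh(t)=h(r^nt)\le1$ for all $n$, and so $\gamma\le1$. $\square$

*Proof of Theorem 3.1.* **Sufficiency.** Every $J$ in the three chains is monotone, cash-additive, affine in $F^{-1}$ and has CxLS. Its value at a mixture of $F$ and $G$ lies between $J(F)$ and $J(G)$. To see this, shift either distribution until the two values agree, and use CxLS and monotonicity. Hence $\{J>a\}$ and $\{J<a\}$ are doubly convex.

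Under (3), $\rho(F)=c$ holds exactly when $J_a(F)>a$ for all $a<c$ and $J_b(F)<b$ for all $b>c$. So $\rho$ has DxLS. It is normalized because it lies between ess-inf and ess-sup. If $w(F,G)\le\varepsilon$ and $J_c(G)>c$, then $J_{c-\varepsilon}(F)\ge J_c(F)>c-\varepsilon$. Thus $\rho$ is $1$-Lipschitz.

**Necessity.** We identify $\mathcal M_\infty$ with the convex cone $\mathcal Q$ of bounded quantile functions on $(0,1)$.

*Step 1: linear descriptions of upper and lower level sets.* Along a segment in $\mathcal Q$, $\rho$ is continuous and its level sets are intervals, so it is monotone. Fix $c$. Then $A=\{q\in\mathcal Q:\rho(q+c)>c\}$ is open and convex, and $B=\mathcal Q\setminus A$ is convex. A constant belongs to $A$ if and only if it is positive.

Let $r\in(0,1)$. If $q\in B$, then $rq\in B$, because $0\in B$. If $q\in A$, then for small $\varepsilon>0$,

$$rq=r(q-\varepsilon)+(1-r)\frac{r\varepsilon}{1-r}\in A.$$

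Since $A$ and $B$ partition $\mathcal Q$, both are invariant under all positive scalings, and hence closed under addition.

For any $q$ and small $\varepsilon>0$, continuity gives $1+\varepsilon q\in A$ and $-1+\varepsilon q\in B$. Therefore $\{s:q-s\in A\}=(-\infty,J_c(q))$ for a finite number $J_c(q)$. As $A$ and $B$ are convex cones, $J_c$ is additive and positively homogeneous. Also $J_c(s)=s$ for constants. The same argument for $\{\rho<c\}$ gives a functional $\tilde J_c$ with these properties, and

$$\rho(q)>c\iff J_c(q)>c,\qquad\rho(q)<c\iff\tilde J_c(q)<c.\tag{6}$$

Let $h_c(t)$ and $\tilde h_c(t)$ be their values at the Bernoulli$(t)$ distribution. By additivity, $J_c=I_{h_c}$ and $\tilde J_c=I_{\tilde h_c}$ on $\mathcal M_{\rm f}$.

*Step 2: dependence on the level.* For $c<c'$ we have

$$J_{c'}\le\tilde J_{c'}\le J_c.\tag{7}$$

If the first inequality failed at $q$, a shift of $q$ would satisfy both $\rho>c'$ and $\rho<c'$. If the second failed, a scaled and shifted $q$ would satisfy $J_c=c$ and $\tilde J_{c'}=c'$, giving both $\rho\le c$ and $\rho\ge c'$.

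By (7), $c\mapsto h_c(t)$ is decreasing. Moreover, for each $t$ we have $h_c(t)=\tilde h_c(t)$ for all but countably many $c$.

The map $c\mapsto J_c(q)$ is also right-continuous. Indeed, $J_c(q)>s$ implies $\rho(q-s+c)>c'$ for all $c'>c$ close to $c$, and hence $J_{c'}(q)>s$.

*Step 3: $J_c$ has CxLS on $\mathcal M_{\rm f}$.* Take $F,G\in\mathcal M_{\rm f}$ with $J_c(F)=J_c(G)$, and let $H=\lambda F+(1-\lambda)G$. Let $T$ be the finite set of numbers $a$, $b$ and $\lambda a+(1-\lambda)b$, where $a$ and $b$ are values of $1-F$ and $1-G$ respectively. Choose $c_n\downarrow c$ with $h_{c_n}=\tilde h_{c_n}$ on $T$. For distributions whose survival function takes values in $T$, (6) shows that $\rho=c_n$ if and only if $J_{c_n}=c_n$.

Shift $F$ by $c_n-J_{c_n}(F)$ and $G$ by $c_n-J_{c_n}(G)$, and let $H_n$ be the $\lambda$-mixture of the results. The CxLS property of $\rho$ gives $I_{h_{c_n}}(H_n)=c_n$. Both shifts tend to $s=c-J_c(F)$, so for all but finitely many $x$ we eventually have $H_n(x)=H(x-s)$. Also $h_{c_n}\to h_c$ on $T$. Dominated convergence in (1) yields $J_c(H)+s=c$, that is, $J_c(H)=J_c(F)$.

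*Step 4: conclusion.* By Lemma A.1, $h_c$ is increasing, so $h_c\in\mathcal H$. The theorem quoted in Section 3.1 gives $I_{h_c}\in\mathcal J_1\cup\mathcal J_2\cup\mathcal J_3$.

Apart from ess-inf and ess-sup, members of different chains are incomparable. This is because their distortion functions on $(0,1)$ are respectively the identity, a function equal to $0$ near $0$ and to $1$ near $1$, and a constant in $(0,1)$. So the decreasing family $(I_{h_c})$ lies in one chain. By (6), formula (3) holds for this family on $\mathcal M_{\rm f}$. Both sides are $w$-continuous, and $\mathcal M_{\rm f}$ is $w$-dense in $\mathcal M_\infty$. $\square$

*Proof of Corollary 3.2.* Monotonicity is clear from (3), and the Lipschitz bound was shown above. If $\rho$ is cash-additive, (6) gives $\rho=I_{h_0}$ on $\mathcal M_{\rm f}$, and hence on $\mathcal M_\infty$. $\square$

*Proof of Corollary 3.3.* Suppose that $\rho$ has the four properties. By (6) and cash-additivity, each $J_c$ is lower semi-continuous on $\mathcal M_{\rm f}$. The sequence $(1-1/n)\delta_0+(1/n)\delta_{-n}$ excludes the mean and all members of $\mathcal J_3$ except ess-sup. The sequence $(p+1/n)\delta_0+(1-p-1/n)\delta_1$ excludes $\mathrm{VaR}_p^a$ for $a>0$. Thus $I_{h_c}=\mathrm{VaR}_{\Lambda(c)}$ for a decreasing $\Lambda:\mathbb R\to(0,1]$. Since $\mathrm{VaR}_p(F)>c$ if and only if $F(c)<p$, (3) gives $\rho=\Lambda\mathrm{VaR}$.

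Conversely, $\Lambda\mathrm{VaR}$ has the form (3). It is lower semi-continuous because $F_n\to F$ weakly implies $\limsup_nF_n(c)\le F(c)$ for every $c$. $\square$

### A.2 Proofs in Section 4

Fix a doubly convex $\mathcal C\subset\mathcal S$ and $F\in\mathcal C$ with density $f$. Let $V$ be the linear span of the differences of elements of $\mathcal C$, and let $\overline V$ be its closure in $C^\infty[0,1]$. Define

$$U=\{v\in C^\infty[0,1]:v'\in\overline V\},\qquad r_\chi=\chi'/f\quad(\chi\in V).$$

The space $U$ is closed and does not depend on $F$. Every statement below also applies to the doubly convex set $\mathcal C^{-1}=\{G^{-1}:G\in\mathcal C\}$. We need five lemmas.

**Lemma A.2.** *For $\varphi,\chi_1,\dots,\chi_k\in V$ and $P\in C^\infty(\mathbb R^k)$, we have $(\varphi^2/f)\,P(r_{\chi_1},\dots,r_{\chi_k})\in U$.*

*Proof.* Let $T_F$ be the convex cone of those $\chi$ for which $F+\varepsilon\chi\in\mathcal C$ for all small $\varepsilon\ge0$. Then $V=T_F-T_F$. Write $\varphi=\varphi_1-\varphi_2$ with $\varphi_i\in T_F$. Let $G_\varepsilon$ and $H_\varepsilon$ be the mixture midpoint and the quantile midpoint of $F+\varepsilon\varphi_1$ and $F+\varepsilon\varphi_2$. These last two distributions equal $G_\varepsilon\pm\varepsilon\varphi/2$.

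Put $y(s)=(G_\varepsilon+s\varphi)^{-1}(t)$ and $g=G_\varepsilon'$. Differentiating $(G_\varepsilon+s\varphi)(y(s))=t$ twice gives

$$y''(0)=\frac{(\varphi^2/g)'}{g}\big(y(0)\big).$$

Now $H_\varepsilon^{-1}(t)=y(0)+\varepsilon^2y''(0)/8+O(\varepsilon^4)$, and inversion yields

$$H_\varepsilon-G_\varepsilon=-\frac{\varepsilon^2}{8}\Big(\frac{\varphi^2}{f}\Big)'+O(\varepsilon^3).$$

The left side belongs to $V$ for small $\varepsilon>0$. By the inverse function theorem it is jointly smooth in $(\varepsilon,x)$ for $\varepsilon$ near $0$, so its quotient by $\varepsilon^2$ converges in $C^\infty[0,1]$. Hence $\varphi^2/f\in U$.

Apply this with $F+\varepsilon\chi$ in place of $F$, where $\chi\in T_F$. Then $\varphi^2/(f+\varepsilon\chi')\in U$ for small $\varepsilon\ge0$. Taking right derivatives at $\varepsilon=0$ gives $(\varphi^2/f)r_\chi^n\in U$ for all $n$.

Next take $\chi=\sum a_i\chi_i$ with $a_i\ge0$ and $\chi_i\in T_F$, and compare coefficients in the $a_i$. Since $T_F$ spans $V$, this proves the claim for polynomials $P$. Polynomials are dense in $C^\infty(\mathbb R^k)$ and $U$ is closed, so the claim follows. $\square$

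Let $S_x$ be the interior of the interval $\{G(x):G\in\mathcal C\}$, and let $S^t$ be the interior of the interval $\{G^{-1}(t):G\in\mathcal C\}$. Then $t\in S_x$ if and only if $x\in S^t$, and $S_x$ is empty exactly when $x$ is a pin. In particular, if $x$ lies in a lens $I$ and $t\in S_x$, then $S^t\subset I$. Write $\mathcal C_{x,t}=\{G\in\mathcal C:G(x)=t\}$.

**Lemma A.3.** *(i) If $t\in S_x$, the differences of elements of $\mathcal C_{x,t}$ span $\{\chi\in V:\chi(x)=0\}$. Consequently, an affine function on $\mathcal C$ that vanishes on $\mathcal C_{x,t}$ is a multiple of $G\mapsto G(x)-t$.*

*(ii) Let $X$ be a non-empty subset of a lens $I$ such that $S^t\subset X$ whenever $x\in X$ and $t\in S_x$. Then $X=I$.*

*Proof.* (i) Choose $G_\pm\in\mathcal C$ with $G_-(x)<t<G_+(x)$. One mixture of them lies in $\mathcal C_{x,t}$. Every $G\in\mathcal C$ has a mixture with $G_-$ or $G_+$ that lies in $\mathcal C_{x,t}$ and gives positive weight to $G$. So $V$ is spanned by the stated differences together with $G_+-G_-$, which is non-zero at $x$.

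(ii) The set $X$ is open. Let $x\in I\setminus X$ and $t\in S_x$. If $S^t$ contained some $x'\in X$, then $t\in S_{x'}$, and so $x\in S^t\subset X$, a contradiction. Thus $I\setminus X$ is also open. Since $I$ is connected, $X=I$. $\square$

**Lemma A.4.** *If $x$ is not a pin, the forms $\chi(x),\chi'(x),\chi''(x)$ are linearly independent on $V$. In particular, $r_\chi'(x)\ne0$ for some $\chi\in V$.*

*Proof.* Fix a lens $I$. For $k=1,2$, let $X_k$ be the set of $x\in I$ at which $\chi(x),\dots,\chi^{(k)}(x)$ are independent on $V$. Let $t\in S_x$. By Lemma A.3(i), $x\in X_k$ if and only if the convex set

$$\{(G'(x),\dots,G^{(k)}(x)):G\in\mathcal C_{x,t}\}$$

has non-empty interior in $\mathbb R^k$. The corresponding derivatives of $G^{-1}$ at $t$ are obtained through $a\mapsto1/a$ or $(a,b)\mapsto(1/a,-b/a^3)$, which are homeomorphisms of $(0,\infty)\times\mathbb R^{k-1}$. By Lemma A.3(i) for $\mathcal C^{-1}$, the condition $x\in X_k$ is therefore equivalent to a condition on $t$ alone. Lemma A.3(ii) shows that $X_k$ is either empty or equal to $I$.

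Suppose that $X_2$ is empty, and let $k$ be the least index with $X_k$ empty. Then all $\chi\in V$, and hence all $\chi\in\overline V$, satisfy one equation $\chi^{(k)}=\sum_{j<k}a_j\chi^{(j)}$ on $I$. The coefficients are continuous by Cramer's rule. Thus the restrictions to $I$ of the elements of $U$ form a space of dimension at most three.

Take $\varphi\in V$ that is not identically zero on $I$, and let $(a,b)$ be a component of $I\cap\{\varphi\ne0\}$. By Lemma A.2, the four functions $\varphi^2r_\varphi^n/f$, $0\le n\le3$, are linearly dependent on $I$. So $r_\varphi$ takes finitely many values on $(a,b)$ and is constant there. Since $\varphi'=r_\varphi f$ and $\varphi(a)=\varphi(b)=0$, we get $\varphi=0$ on $(a,b)$, a contradiction. $\square$

**Lemma A.5.** *Let $x$ lie in a lens $I$ and let $y\in[0,1]$. Then $r_\chi(y)=r_\chi(x)$ for all $\chi\in V$ if and only if $y=\theta(x)$ for a link $\theta$ defined on $I$.*

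*Proof.* The "if" part follows by differentiating (4). For the converse, put $\kappa=f(y)/f(x)$. Then $\chi'(y)=\kappa\chi'(x)$ on $\overline V$. Hence $G'(y)=\kappa G'(x)$ on $\mathcal C$, and $v''(y)=\kappa v''(x)$ on $U$.

Choose $\chi$ with $r_\chi'(x)\ne0$, and let $r=r_\chi-r_\chi(x)$, which vanishes at $x$ and $y$. By Lemma A.2 we may take $v=\varphi^2r^2/f$. This gives

$$\varphi(y)^2r'(y)^2=\kappa^2\varphi(x)^2r'(x)^2,\qquad\varphi\in V.$$

The right side is not identically zero, and two linear forms with equal squares agree up to sign. So there are constants $\sigma\ne0$ and $\tau$ with $G(y)=\sigma G(x)+\tau$ for all $G\in\mathcal C$.

Define $\theta(z)=y+(\sigma/\kappa)(z-x)$ and $\vartheta(t)=\sigma t+\tau$. Call a point $z$ *good* if $\theta(z)\in[0,1]$ and, for all $G\in\mathcal C$,

$$G(\theta(z))=\vartheta(G(z)),\qquad G'(\theta(z))=\kappa G'(z).$$

Call a level $t$ *good* if $\vartheta(t)\in[0,1]$ and, for all $G\in\mathcal C$,

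$$G^{-1}(\vartheta(t))=\theta(G^{-1}(t)),\qquad(G^{-1})'(\vartheta(t))=\kappa^{-1}(G^{-1})'(t).\tag{8}$$

We have shown that $x$ is good. Let $z$ be any good point and let $t\in S_z$. Then $\vartheta(t)\in[0,1]$, and $G^{-1}(\vartheta(t))=\theta(z)$ on $\mathcal C_{z,t}$. Lemma A.3(i) for $\mathcal C^{-1}$ provides a number $\alpha(t)$ with

$$G^{-1}(\vartheta(t))-\theta(z)=\alpha(t)\big(G^{-1}(t)-z\big),\qquad G\in\mathcal C.$$

Choosing $G$ with $G^{-1}(t)\ne z$ shows that $\alpha$ is smooth near $t$. Now fix $G\in\mathcal C_{z,t}$ and differentiate at $t$. We obtain $\sigma/G'(\theta(z))=\alpha(t)/G'(z)$, so $\alpha(t)=\sigma/\kappa$. This proves the first identity in (8) on the open interval $S_z$, and differentiation gives the second.

Thus all levels in $S_z$ are good whenever $z$ is good. Exchanging $(\mathcal C,\theta,\vartheta,\kappa)$ with $(\mathcal C^{-1},\vartheta,\theta,1/\kappa)$, all points in $S^t$ are good whenever $t$ is good. By Lemma A.3(ii), every point of $I$ is good. Hence $\theta(I)$ contains no pin, while its endpoints are pins by continuity. So $\theta(I)$ is a lens and $\theta$ is a link. $\square$

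**Lemma A.6.** *Only finitely many links are defined on a given lens $I$. For $\beta\in C_c^\infty(I)$, let $\beta^\sharp$ equal $\sigma_\theta\,\beta'\circ\theta^{-1}$ on $\theta(I)$ for each such link $\theta$, and zero elsewhere. Then $\beta^\sharp\in\overline V$.*

*Proof.* Fix $x\in I$. By Lemma A.5, the set of all points $\theta(x)$ is closed. By Lemma A.4, each of its points is isolated, so the set is finite. Distinct links on $I$ have distinct target lenses, and the first claim follows.

By a partition of unity, it suffices to treat $\beta$ supported in a small neighborhood of $x$. Choose $\varphi,\chi_1\in V$ and an open interval $N$ with $x\in N\subset I$ on which $\varphi$ and $r_{\chi_1}'$ have no zeros. Let $D=[0,1]\setminus\bigcup_\theta\theta(N)$.

By Lemma A.5 and compactness, there are $\chi_2,\dots,\chi_k\in V$ such that $R=(r_{\chi_1},\dots,r_{\chi_k})$ satisfies $R(x)\notin R(D)$. Take $\eta\in C^\infty(\mathbb R^k)$ equal to $1$ near $R(x)$ and to $0$ on $R(D)$. Let $N'\subset N$ be an open neighborhood of $x$ on which $\eta\circ R=1$.

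For $\beta\in C_c^\infty(N')$, there is $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta\circ r_{\chi_1}=f\beta/\varphi^2$ on $N$. By Lemma A.2,

$$v=(\varphi^2/f)\,\eta(R)\,\zeta(r_{\chi_1})\in U.$$

This function equals $\beta$ on $N$ and vanishes on $D$. For each link, (4) gives $R\circ\theta=R$ and $(\varphi^2/f)\circ\theta=\sigma_\theta\theta'\varphi^2/f$ on $I$. So $v\circ\theta=\sigma_\theta\theta'\beta$ on $N$, and therefore $v'=\beta^\sharp$. $\square$

*Proof of Theorem 4.2.* By integration by parts, (ii) says that $\int(H-F)\,d\mu=0$ for every finite signed measure $\mu$ on $[0,1]$ that annihilates $V$. Each condition defining $K(\mathcal C)$ has this form, so (ii) implies (i).

Assume (i), and let $\mu$ annihilate $V$, and hence $\overline V$. Each class of mutually linked lenses is finite. From each class choose a representative $I$ of largest mass, so that $|\sigma_\theta|\le1$ for all links on $I$. Define a signed measure on $I$ by

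$$\mu_I(A)=\sum_\theta\sigma_\theta\,\mu(\theta(A)).$$

In total variation, $\sum_I\|\mu_I\|\le\|\mu\|$. Lemma A.6 gives $\int\beta'\,d\mu_I=\int\beta^\sharp d\mu=0$ for all $\beta\in C_c^\infty(I)$. Hence $\mu_I$ is a constant $b_I$ times Lebesgue measure, and $\sum_I|b_I||I|<\infty$. Set $b_I=0$ for the lenses that are not representatives.

Suppose that a continuous function $\varphi$ vanishes at the pins and satisfies $\varphi\circ\theta=\sigma_\theta\varphi$ for all links. Then

$$\int\varphi\,d\mu=\sum_Ib_I\int_I\varphi(x)\,dx.$$

Applied to $\varphi\in V$, this shows that $(b_I)$ is an area relation. Applied to $\varphi=H-F$, it then gives $\int(H-F)\,d\mu=0$. So (i) implies (ii).

Finally, $I_h(G)=\int_0^1h(1-t)\,dG^{-1}(t)$ for $G\in\mathcal S$. Thus (iii) is statement (ii) for $\mathcal C^{-1}$, $F^{-1}$ and $H^{-1}$. Inversion carries each pin $z$ to $F(z)$, each lens $I$ to $F(I)$, and each link to $t\mapsto\sigma_\theta t+\tau_\theta$. It preserves area relations, by (2) and because $|F(I)|/|I|$ is bounded away from $0$ and $\infty$. Hence $K(\mathcal C^{-1})=K(\mathcal C)^{-1}$, and (iii) is equivalent to (i). $\square$

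*Proof of Corollary 4.3.* In (i) there is a lens, so $\overline V$ is infinite-dimensional by Lemma A.6, and hence so is $V$. In (ii), let $u$ have constant expectation on $\mathcal C$. Its distributional derivative annihilates $V$. By Lemma A.6, this derivative is a multiple of Lebesgue measure on each lens. The claim for $h$ follows by passing to $\mathcal C^{-1}$. $\square$

### A.3 Proofs in Sections 5 and 6

*Proof of Theorem 5.2.* (i) Let $\mathcal C$ be a non-empty level set, with $V$ as in Section A.2. For $F\in\mathcal C$, let

$$N_F=\{\varphi\in\mathcal E:F\pm\varepsilon\varphi\in\mathcal C\text{ for some }\varepsilon>0\}.$$

By convexity, $N_F$ is a linear subspace of $V$. Take any $(d+1)$-dimensional subspace of $\mathcal E$ and a small sphere in it centered at zero. By the Borsuk–Ulam theorem, $\rho(F+\varphi)=\rho(F-\varphi)$ for some $\varphi$ on this sphere. By CxLS the common value is $\rho(F)$, so $\varphi\in N_F$. Therefore $N_F$, and hence $V$, has codimension at most $d$ in $\mathcal E$.

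Evaluations at distinct points of $(0,1)$ are independent on $\mathcal E$, so the number $k$ of interior pins is finite. A non-trivial link would give infinitely many independent forms $\varphi(\theta(x))-\sigma_\theta\varphi(x)$ vanishing on $V$, so there is none.

Let $m$ be the dimension of the space of area relations. The $k$ evaluations at interior pins and the $k+1$ integrals over lenses are independent on $\mathcal E$, so $k+m\le d$. Given the pins $x_i$ and $p_i=F(x_i)$, identity (2) relates the $k+1$ areas to $(\mathbb E,\mathrm{ES}_{p_1},\dots,\mathrm{ES}_{p_k})$ by an invertible affine map. Thus $K(\mathcal C)$ is a $(k,m)$-cell.

(ii) A $(k,m)$-cell is doubly convex and is cut out of $\mathcal S$ by $k+m$ independent affine conditions on the distribution function. Taking $\mathcal E_F$ complementary to their common kernel proves the "if" part.

Conversely, assume DxLS and full rank. Then $N_F\cap\mathcal E_F=\{0\}$, so each $N_F$ has codimension exactly $d$. For $F,G\in\mathcal C$ with mixture midpoint $M$, the space $N_M$ contains $N_F$ and $G-F$. Equality of codimensions gives $N_M=N_F$, so $G-F\in N_F$. Hence $N_F=V$ for every $F\in\mathcal C$.

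For $H\in(F+V)\cap\mathcal S$, the set of $\lambda\in[0,1]$ with $F+\lambda(H-F)\in\mathcal C$ is therefore relatively open. It is also closed, by continuity. Thus

$$\mathcal C=(F+V)\cap\mathcal S.\tag{9}$$

We claim that $V$ contains every $\varphi\in\mathcal E$ that is a uniform limit of functions $\varphi_n\in V$ with uniformly bounded derivatives. Indeed, for some $\varepsilon>0$, all $F+\varepsilon\varphi_n$ and $F+\varepsilon\varphi$ lie in $\mathcal S$. By (9) and continuity they lie in $\mathcal C$, which proves the claim. In particular, $\overline V=V$. By Lemma A.6, $\beta'\in V$ for every smooth $\beta$ compactly supported in a lens.

Let $\psi\in\mathcal E$ vanish at the pins and have integral zero over every lens. Then $\Psi(x)=\int_0^x\psi$ and $\Psi'$ vanish at the pins. Choose smooth cut-offs $\eta_n$ with values in $[0,1]$, equal to $0$ within $1/n$ of the pins and to $1$ at distance at least $2/n$, with $\eta_n'=O(n)$ and $\eta_n''=O(n^2)$. The functions $(\eta_n\Psi)'$ belong to $V$, have uniformly bounded derivatives, and converge uniformly to $\psi$. Hence $\psi\in V$.

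Finally, let $\varphi\in\mathcal E$ vanish at the pins and satisfy $\sum_Ib_I\int_I\varphi=0$ for all area relations. By duality in $\mathbb R^{k+1}$, some element of $V$ has the same integrals over the lenses as $\varphi$. The preceding paragraph, applied to the difference, gives $\varphi\in V$. So $V$ is the common kernel of the $k+m$ forms given by the pins and the area relations. Therefore $k+m=d$, and (9) gives $\mathcal C=K(\mathcal C)$. $\square$

*Proof of Corollary 6.1.* By Theorem 5.2(i), a non-empty level set has at least one lens and only trivial links, so Corollary 4.3(ii) applies. If the variance is constant on a set closed under mixtures, then so are the mean and the second moment. The four cases therefore give a constant expectation for $u(x)=x^2$ or $u(x)=e^{\gamma x}$, or a constant $I_h$ for $h(t)=t(1-t)-ct$ with some $c\in\mathbb R$. None of these functions is affine on an interval. $\square$
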